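# A Complete Criterion for Causal Inference With a Self-Censoring Outcome and a Randomized Incentive

Claude

*Autonomous unpublished manuscript*

## Abstract

An outcome that affects its own missingness is called "self-censoring". Shadow variables correct the resulting bias in some causal graphs, and Chen, Malinsky and Bhattacharya (2023) showed that a randomized incentive to respond can be used to verify them. We determine exactly when correction is possible by any method. For discrete variables and arbitrary hidden confounding, we give a graphical criterion that can be checked in polynomial time. When it holds, and the incentive has enough levels, the causal effect is identified at almost every law. When it fails, the effect is unidentified at almost every law, whatever the incentive. The criterion covers graphs with no shadow variable, including graphs in which treatment and response are confounded, because each incentive level turns a Verma constraint into a new equation for the outcome distribution. We also give a rank test that certifies such a correction when the graph is unknown. Finally, for recovery of the target law, we show that one qualitative assumption can replace knowledge of the graph.

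## 1 Introduction

Graphical treatments of missing data regard self-censoring as a barrier to identification. If an outcome is a parent of its own response indicator, then some pairs of laws agree on the observed data and disagree on the outcome (Nabi et al., 2020). The shadow variable method nevertheless recovers such outcomes under a rank condition (Miao et al., 2015). These findings are compatible because the counterexamples can form a null set. They leave a basic question unanswered: in which graphs is the failure of identification exceptional, and in which is it typical?

Chen et al. (2023) study a design in which an incentive to respond is assigned at random. They use the incentive to test whether the treatment is a shadow variable, and pair this with a test for backdoor adjustment. The incentive does not enter their identifying formula. They ask whether strategies such as front-door adjustment also survive self-censoring, and they observe that an effect might be recoverable when the target law is not.

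We solve the generic identification problem for this design. The variables are discrete, the outcome has no descendants among the covariates, and each covariate has at least as many levels as the outcome. The last condition is automatic for a binary outcome. Hidden variables may point anywhere except into the incentive. Our results are as follows.

1. Theorem 1 gives a necessary and sufficient graphical condition for an effect that is identified from complete data to remain generically identified under self-censoring.
2. Theorem 2 describes all the ambiguity that the equality constraints of the model leave in the outcome distribution.
3. Theorem 3 gives a test that certifies both a new correction for missingness and a backdoor set, without knowledge of the graph.
4. Theorem 4 shows that if the outcome and its indicator are known to lie in different districts, then the rest of the graph is not needed to recover the target law.

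**Related work on self-censoring:** Identification through shadow variables and matrix inversion was developed by d'Haultfœuille (2010), Miao et al. (2015) and Mohan et al. (2018). It has since been extended to several outcomes (Li et al., 2023), incomplete covariates (Zuo and Yang, 2026) and longitudinal studies (Díaz, 2026). These works give sufficient conditions based on ordinary conditional independence. Tchetgen Tchetgen and Wirth (2017) use an instrument for response together with a homogeneity restriction, which we do not impose.

The completeness theorem of Nabi et al. (2020) concerns identification at every law, and so rejects every graph considered here. Karvanen (2026) shows that faithfulness alone does not repair this. To our knowledge, no necessary and sufficient condition for generic identification was available for hidden variable graphs with self-censoring.

Our tools come from the theory of Verma constraints (Robins, 1986; Verma and Pearl, 1990) and nested Markov models (Evans, 2018; Evans and Richardson, 2019; Richardson et al., 2023). With complete data, Entner et al. (2013) use an auxiliary covariate to test backdoor adjustment, and Bhattacharya and Nabi (2022) use a Verma constraint to test the front-door model.

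## 2 Motivating Example

Suppose that $A$ records enrollment in a health program, $Y$ is a sensitive behavior, and $R$ indicates whether $Y$ is reported. A baseline variable $W$ affects enrollment and behavior. An unmeasured trait $U$, such as trust in the organizers, affects enrollment and reporting. A payment $I$ for reporting is randomized. The graph is

$$W\to A\to Y\to R\leftarrow I,\qquad W\to Y,\qquad A\leftrightarrow R. \tag{1}$$

Neither $A$ nor $W$ is a shadow variable. However,

$$p(a,y,R=1\mid w,i)=p(y\mid a,w)\sum_u p(u)\,p(a\mid w,u)\,p(R=1\mid y,u,i),$$

and therefore

$$\sum_a \frac{p(a,y,R=1\mid w,i)}{p(y\mid a,w)}\quad\text{does not depend on } w. \tag{2}$$

Take $W,A,Y$ binary and fix $y$. Each payment level gives one homogeneous linear equation in the four unknowns $1/p(y\mid a,w)$. Three levels generically determine them up to scale. The two scales are then fixed by $\sum_y p(y\mid a,w)=1$. Thus the effect is identified with no model for the response probability.

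As a second example, consider

$$A\to Z\to Y\to R,\qquad A\leftrightarrow Y,\qquad A\leftrightarrow R, \tag{3}$$

with two independent hidden causes. Again there is no shadow variable. Here

$$\sum_a p(a)\,p(y,R=1\mid a,z)=c(y)\,p(y\mid \mathrm{do}(z))$$

for some function $c$, which normalization generically determines. The front-door effect follows. We will see that the joint law of $(A,Z,Y)$ is not identified in this graph.

## 3 Model and Problem Setup

Let $X$ be the fully observed covariates, treatments and mediators, and put $V=X\cup\{Y\}$. We write $Y$ for the true outcome, which Chen et al. call $Y^{(1)}$. It is recorded only when the binary indicator $R$ equals 1. The data come from a causal DAG on $V$, $R$, $I$ and hidden variables with unrestricted state spaces. We assume the following.

- **(M1)** The only child of $Y$ is $R$, and $R$ has no children.
- **(M2)** $I$ has no parents, and its only child is $R$.
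- **(M3)** Each $v\in V$ has finitely many levels $d_v\ge2$, and $I$ has finitely many levels $d_I\ge 1$. The law of $(V,R,I)$ is positive.
- **(M4)** $d_v\ge d_Y$ for all $v\in X$.

Assumption M4 is the order condition that a discrete shadow variable must also satisfy.

Write $m(y\mid x)=p(y\mid x)$ and $\pi_i(x,y)=p(R=1\mid x,y,i)$. A *full law* $P$ consists of $p(i)$, the *target law* $p=p(x)m(y\mid x)$, and the propensities $\pi_i$. The *observed law* consists of $p(i)$, $p(x)$ and $q_i=m\pi_i$. Let $\mathcal M$ be the set of positive full laws generated by the DAG. Let $G$ be its latent projection on $V\cup\{R\}$, with $I$ omitted.

A vertex set is *connected* if the bidirected edges of its induced subgraph connect it. The *districts* of a set are its maximal connected subsets. The *intrinsic sets* form the smallest family that contains the districts of the graph and is closed under the following step: delete from a member $T$ a vertex with no child in $T$, and take a district of the remainder.

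A positive law is *nested Markov* if there are positive kernels $Q[T]$, one for each intrinsic $T$ and depending only on $T\cup\mathrm{pa}(T)$, with two properties. Extend $Q$ multiplicatively to sets whose districts are all intrinsic, with $Q[\emptyset]=1$. First, $Q$ of the whole vertex set is the law. Second,

$$\sum_{x_h}Q[T]=Q[T\setminus h]\quad\text{whenever $h\in T$ has no child in $T$}. \tag{4}$$

The kernels are unique and rational in the law (Evans and Richardson, 2019, Definition 3.3, Proposition 3.6 and Theorem 5.4).

Let $\mathcal N$ be the set of nested Markov full laws, with $I$ included. It has rational coordinates ranging over an open subset of Euclidean space, which we construct in Lemma 1. "Almost every" refers to Lebesgue measure in these coordinates. We often use the fact that a matrix of rational functions has, almost everywhere, at least the rank that it has at any one law.

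Evans (2018) proved that $\mathcal M\subseteq\mathcal N$ and that the two have the same dimension. The set $\mathcal M$ is semialgebraic because hidden state spaces can be bounded (Rosset et al., 2018; Zhang et al., 2022). Consequently:

- **(F)** $\mathcal M$ has positive measure in $\mathcal N$, and almost every point of $\mathcal M$ is interior to $\mathcal M$ relative to $\mathcal N$.

### Target of Inference

For treatments $A\subseteq X$, possibly empty, our target is $p(y\mid\mathrm{do}(a))$. For a single treatment we also consider the average causal effect (ACE), $\mathbb E[Y\mid \mathrm{do}(a)]-\mathbb E[Y\mid\mathrm{do}(a')]$ with $a\ne a'$. A quantity is *identified at* $P$ if it takes the same value at all laws in $\mathcal M$ that share the observed law of $P$.

Let $V^*$ be the set of ancestors of $Y$, including $Y$, in the induced subgraph $G[V\setminus A]$. With complete data, $p(y\mid \mathrm{do}(a))$ is identified throughout the model exactly when all districts of $V^*$ are intrinsic. In that case

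$$p(y\mid\mathrm{do}(a))=\sum_{x_{V^*\setminus Y}}\ \prod_{T\text{ a district of }V^*}Q[T] \tag{5}$$

(Shpitser and Pearl, 2006; Richardson et al., 2023). Our question is when (5) survives self-censoring.

## 4 Identification

Call $S\subseteq V$ *attached* if $S\cup\{R\}$ is connected, and let $D$ be the largest attached set. For attached $S$, define

$$H(S)=\{h\in S: h\text{ has no child in }S\cup\{R\}\},\qquad F(S)=S\cup\mathrm{pa}(S\cup\{R\}).$$

Members of $H(S)$ are *heads*. Let $S\ominus J$ be the largest attached subset of $S\setminus J$. *Deleting* a head $h$ replaces $S$ by $S\ominus h$. Let $\mathcal S$ be the family of sets obtained from $D$ by successive deletions, including $D$.

For $B\subseteq V$, let $\langle B\rangle$ be the largest attached set whose heads all lie in $B$. It exists because such sets are closed under union, and it is monotone in $B$. Two observations will be used repeatedly.

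- **(D1)** If $S\supseteq\langle B\rangle$ is attached and $h\in H(S)\setminus B$, then $h\notin\langle B\rangle$, so $S\ominus h\supseteq\langle B\rangle$. Deleting heads outside $B$, in any order, therefore leads from $S$ to $\langle B\rangle$.
- **(D2)** A deleted head belongs to $F(S)$ for no later set $S$. Hence $S=\langle F(S)\rangle$ for $S\in\mathcal S$. In particular, if $T\subseteq S$ are both in $\mathcal S$, then deletions lead from $S$ to $T$.

Define

$$\mathcal A=\{B\subseteq V: B\subseteq F(\langle B\rangle)\}.$$

Equivalently, $B\in\mathcal A$ if $H(T)\subseteq B\subseteq F(T)$ for some attached $T$. This family is closed under union. The sets $B\cup\{R\}$ are the parameterizing sets of Evans (2018) that contain $R$. The relation $\{w\}\in\mathcal A$ corresponds to dense connection of $w$ and $R$ (Shpitser et al., 2018).

For connected $E\subseteq V$ containing $Y$, put $\mathrm{mb}(E)=(E\cup\mathrm{pa}(E))\setminus\{Y\}$. Let $D_Y$ be the district of $Y$ in $V$. Let $n_Y=\prod_{v\in\mathrm{mb}(D_Y)}d_v$ be the number of configurations of the Markov blanket of $Y$ in $G[V]$.

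**Definition.** Let $E_0\subseteq V$ be connected and contain $Y$. A *shadow triple* for $E_0$ consists of a connected set $E$ with $E_0\subseteq E\subseteq V$, a vertex $v\in\mathrm{mb}(E)$ and a vertex $w\in X$, such that

- **(S1)** $Y\notin\langle E\cup\{w\}\rangle$;
- **(S2)** $\{w\}\notin\mathcal A$;
- **(S3)** either $v=w$ or $\{v,w\}\in\mathcal A$.

Condition S1 allows $E$ to be separated from the district of $R$ without summing over $E$ or $w$. Condition S2 excludes $w$ from the response mechanism after a suitable reweighting. Condition S3 links this exclusion to a variable on which the outcome depends.

**Theorem 1.** *Assume M1–M4. Suppose that all districts of $V^*$ are intrinsic, and let $E_0$ be the one containing $Y$.*

1. *If $E_0$ has a shadow triple and $d_I\ge n_Y-1$, then $p(y\mid\mathrm{do}(a))$ is identified at almost every law in $\mathcal M$.*
2. *If $E_0$ has no shadow triple, then for every $d_I$, even $\mathbb E[Y\mid\mathrm{do}(a)]$ is unidentified at almost every law in $\mathcal M$. The same holds for the ACE of a single treatment that is an ancestor of $Y$.*
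3. *Whether a shadow triple exists can be decided in polynomial time.*

In graph (1), $(\{Y\},W,W)$ is a shadow triple. In graph (3), $(\{Y\},Z,Z)$ is one. If $W$ is removed from (1), no triple remains. An edge $Y\leftrightarrow R$ always violates S1.

The proof is in the Appendix. It rests on an exact description of what the incentive reveals, which we give next.

Fix a nested Markov target law $p$. For $S\in\mathcal S$ and $h\in H(S)$, define the averaging operator

$$\mathsf E_{S,h}\pi=\frac{\sum_{x_h}Q[S]\,\pi}{Q[S\setminus h]}.$$

Define linear spaces $L_S=L_S(p)$ recursively. A function $\pi$ belongs to $L_S$ if it depends only on $F(S)$ and $\mathsf E_{S,h}\pi\in L_{S\ominus h}$ for every head $h$.

Put $\mathcal A_S=\{B\in\mathcal A:B\subseteq F(S)\}$. Let $\mathcal Z_S$ be the space of functions of $F(S)$ that sum to zero over each head. For a product law, let $\Lambda_B$ be the span of the products $\prod_{u\in B}e_u(x_u)$ in which every $e_u$ has mean zero. The next lemma is a version, for one childless vertex, of the parameterization of Evans and Richardson (2019) and the tangent space calculation of Evans (2018).

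**Lemma 1.**

1. *A full law is in $\mathcal N$ if and only if $p$ is nested Markov for $G[V]$ and every $\pi_i$ lies in $L_D(p)$.*
2. *For $T\subseteq S$ in $\mathcal S$, successive averaging sends $\pi\in L_S$ to a reduction $\pi_T\in L_T$ that does not depend on the order of deletions.*
3. *$L_S$ has free linear coordinates $f_T\in\mathcal Z_T$, indexed by the members $T\subseteq S$ of $\mathcal S$, with coefficients rational in $p$. The reduction $\pi_T$ has coordinates $(f_{T'})_{T'\subseteq T}$. Adding $f$ to $f_T$ adds $f$ to $Q[T]\pi_T$. Moreover, $\dim L_S=\sum_{B\in\mathcal A_S}\prod_{u\in B}(d_u-1)$.*
4. *If $p$ is a product law, then $L_S=\bigoplus_{B\in\mathcal A_S}\Lambda_B$. A function in one of these $\Lambda_B$ is unchanged by reduction to $\langle B\rangle$.*

The lemma holds for any childless vertex, with one function for each of its levels. Applying it along a topological order gives the coordinates on $\mathcal N$.

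We mark the objects for the childless vertex $Y$ of $G[V]$ by a superscript $Y$. For intrinsic $E\subseteq V$ containing $Y$, let

$$m_E=Q[E]/Q[E\setminus Y].$$

Then $m_E(y\mid\cdot)$ is the reduction of $m(y\mid\cdot)$ to $E\setminus Y$, and $m_{D_Y}=m$. Kernels of subsets of $X$ depend only on the observed margin $p(x)$.

The information in the constraints is governed by the sets

$$K(S)=\{v\in V:\ B\,\triangle\,\{v\}\in\mathcal A_S\text{ for all }B\in\mathcal A_S\},$$

where $\triangle$ is symmetric difference. Each $K(S)$ contains every parent of $R$, including $Y$.

**Lemma 2.** *Let $S\in\mathcal S$. If a function $g$ depends only on $K(S)$, then $gL_S(p)\subseteq L_S(p)$ for every $p$. For almost every $p$, no other function has this property.*

Finally, we record where $Y$ leaves the district of $R$. If $Y\notin D$, the only *exit* is the pair $(D_Y,D)$. If $Y\in D$, an exit is a pair $(E,S)$ such that, for some $T\in\mathcal S$ containing $Y$ and some head $h$ of $T$, the set $S=T\ominus h$ omits $Y$ and $E$ is the district of $Y$ in $T\setminus h$. In both cases $E$ is intrinsic.

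**Theorem 2.** *Assume M1–M3 and let $P\in\mathcal N$. Let $p'=p(x)m'(y\mid x)$ be a nested Markov target law with $m'>q_i$ for all $i$. Let $P'$ be the unique full law with target $p'$ and the same observed law as $P$, so that $\pi_i'=q_i/m'$. Then $P'\in\mathcal N$ if*

$$m'_E/m_E\ \text{ depends only on }K(S),\quad\text{for every exit }(E,S). \tag{6}$$

*If $d_I\ge n_Y-1$, then for almost every $P$, condition (6) is also necessary, simultaneously for all $p'$.*

The idea is that a wrong outcome distribution multiplies every propensity by the same function. One propensity may satisfy its constraints after this distortion. Many generic propensities can all do so only if the distortion preserves the whole space $L_S$, and Lemma 2 lists the functions that do.

**Corollary 1.** *Assume M1–M4. If $Y\notin D$, $\mathrm{mb}(D_Y)\not\subseteq K(D)$ and $d_I\ge n_Y-1$, then the target law is identified at almost every law in $\mathcal M$. If either graphical condition fails, it is unidentified at almost every law, for every $d_I$.*

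The bound on $d_I$ is sharp up to a factor of two. Replace $A$ in (1) by $k$ copies, each with its own hidden cause, and let all variables in $V$ be binary. Then $n_Y=2^{k+1}$, and $\mathcal A$ omits only $\{W\}$ and $\{W,Y\}$. Given $p(x)$ and $p(i)$, the model has dimension $n_Y+2d_I(n_Y-1)$, while the $q_i$ have $2d_In_Y$ entries. If $d_I<n_Y/2$, the constant rank theorem gives a continuum of compatible full laws, and hence of target laws, at almost every law.

## 5 Tests for Identification Conditions

### 5.1 Method

Now suppose that the graph is unknown. As in Chen et al. (2023), assume that $A$ is a single treatment, that $A\to Y$ is present, and that the other members of $X$ precede $A$. Choose a covariate $W$, and let $Z$ denote all remaining covariates. For each $(y,z)$, form the observable matrix

$$\Gamma_{yz}\big[i,(a,w)\big]=p(a,y,R=1\mid w,z,i).$$

The test has two conditions.

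- **(C1)** Every $\Gamma_{yz}$ has a nonzero right null vector.
- **(C2)** For every such null vector $\phi$, the sign of $\phi(a,w)$, taken in $\{+,0,-\}$, does not depend on $a$.

For distinct $u,v\in F(D)$, say that $u$ *screens* $v$ if $u\in H(D)$ and $v\notin F(D\ominus u)$.

**Theorem 3.** *In this setting, assume M1–M4 and $d_I\ge d_Ad_W$. For every graph and almost every law, C1 and C2 hold if and only if $A$ screens $W$. In that case $\{W\}\cup Z$ is a valid backdoor set, and*

$$\ker\Gamma_{yz}=\Big\{\frac{c(w)}{m(y\mid a,w,z)}:\ \sum_wc(w)=0\Big\}. \tag{7}$$

*Together with $\sum_y m(y\mid a,w,z)=1$, this determines $m$ and the ACE.*

*Proof.* Let $\bar L$ be the restriction of $L_D$ to the cells with the given $(y,z)$. Almost everywhere, the restricted propensities span $\bar L$. So $\phi$ is a null vector exactly when $\phi(a,w)\,p(a,y\mid w,z)$ lies in $\bar L^\perp$. This multiplication preserves signs.

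If $A$ or $W$ is outside $F(D)$, then $\bar L^\perp$ contains the difference of the indicators of two cells that differ only in that variable. This violates C2. Assume from now on that both are in $F(D)$.

If $u$ does not screen $v$, some member of $\mathcal A$ contains $v$ but not $u$. Take $F(D\ominus u)$ if $u$ is a head, and $F(D)\setminus u$ otherwise. Two vertices cannot screen each other, since a shortest bidirected path from $R$ to the pair reaches one and avoids the other.

At the uniform law, $\bar L$ is the sum of the spaces $\Lambda_{B\cap\{A,W\}}$ over $B\in\mathcal A$. The intersections $\emptyset$ and $\{A,W\}$ both occur. There are three cases.

1. *Neither vertex screens the other.* All four intersections occur. Thus $\bar L^\perp=0$ at the uniform law, and hence almost everywhere. Condition C1 fails.
2. *$W$ screens $A$.* Then $\mathsf E_{D,W}\pi$ does not depend on $a$ for any $\pi\in L_D$. Comparing two levels of $A$ gives a member of $\bar L^\perp$ that is positive at one level and negative at the other. Condition C2 fails.
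3. *$A$ screens $W$.* The intersection $\{A\}$ occurs, so $\dim\bar L^\perp\le d_W-1$ almost everywhere. Since $A$ is a head and $A\to Y$, we have $Y\notin D$. As $A$ has no child in $X$, it follows that $Q[D]/Q[D\setminus A]=p(a\mid w,z)$. Hence $\sum_ap(a\mid w,z)\pi$ does not depend on $w$ for any $\pi\in L_D$. This supplies $d_W-1$ independent null vectors, and proves (7), C1 and C2.

In the last case, a backdoor path that is open given $X\setminus A$ must avoid $R$ and have only colliders as intermediate vertices. Since $Y$ has no child in $X$, the path is bidirected. This contradicts $A\in D$ and $Y\notin D$.

Finally, (7) determines $m$ up to a factor depending on $(y,z)$. Normalization fixes this factor, because the matrix $m(y\mid a,w,z)$ indexed by $(a,y)$ has rank $d_Y$ almost everywhere (Lemma 3 in the Appendix). ∎

This test accepts graph (1). The test of Chen et al. cannot, since it certifies that $A$ is a shadow variable.

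For the target law there is a general result, which needs no ordering of $X$. By Corollary 1, the condition $Y\notin D$ is necessary even when the graph is known. Beyond M1–M4, it is the only knowledge of the graph that is needed.

**Theorem 4.** *Assume M1–M4 and $d_I\ge\prod_{v\in X}d_v$. Consider all graphs in which $Y$ and $R$ lie in different districts. One can remove a null set from the model of each graph so that the following holds. If remaining laws $P$ and $P'$, from graphs $G$ and $G'$, have the same observed law, then either both graphs satisfy the criterion of Corollary 1 or neither does. If both do, then $P=P'$.*

### 5.2 Limitations

The results hold outside null sets, and do not give uniform inference near those sets. With fewer than $n_Y-1$ incentive levels, a shadow triple remains necessary but need not suffice. Assumption M1 excludes fully observed descendants of the outcome. Theorem 4 recovers the target law, but learning a causal effect from that law can require further knowledge, as it does with complete data.

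## 6 Estimation Procedure

Identification is constructive. A shadow triple yields an exit $(E,S)$ with $E\supseteq E_0$ and $\mathrm{mb}(E)\not\subseteq K(S)$, by Lemma 5 in the Appendix. The effect is then computed as follows.

1. Compute $r_i=m_E\,\pi_{i,S}$. If $Y\notin D$, this is $q_i$. Otherwise, start from $Q[D]\pi_i=Q[D\setminus Y]q_i$. At each deletion before the exit, sum over the head and divide by the kernels of the districts that detach. At the exit step $S=T\ominus h$, sum over $h$ and divide by $Q[T\setminus\{h,Y\}]$. Every divisor is a function of $p(x)$.
2. Find a nowhere zero function $g$ of $\mathrm{mb}(E)\cup\{Y\}$ with $gr_i\in L_S$ for all $i$. The proof of Theorem 2 shows that $gm_E$ depends only on $K(S)$.
3. Solve $\sum_y\lambda/g=1$ for a function $\lambda$ of $K(S)$. The solution is unique by Lemma 3, and $m_E=\lambda/g$.
4. Reduce $m_E$ to $m_{E_0}$ and apply (5).

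Steps 2 and 3 are linear systems. We state the procedure at the population level and do not study its sampling behavior.

### Complexity of the Search Procedure

Let $K_0=F(\langle\emptyset\rangle)$, and let $E^\circ$ be the district of $Y$ in $E_0\cup K_0$. Lemma 5 shows that it is enough to try triples of the forms $(E^\circ,v,w)$ and $(E^\circ\cup\{c\},c,c)$. There are $O(|V|^2)$ of these. Each requires at most three sets $\langle B\rangle$, and each such set is found with at most $|V|$ deletions.

## 7 Conclusion

In this design, whether a causal effect survives self-censoring is a property of the graph that can be decided efficiently. Ordinary shadow variables account for only some of the favorable graphs. In others, varying the incentive supplies the missing equations. In all remaining graphs, no number of incentive levels is enough.

Several questions remain. What is the complete criterion when the incentive has only one or two levels? What changes when the outcome has fully observed descendants? Which completeness conditions extend the result to continuous variables, and what are the efficient estimators?

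# APPENDIX

## A Proof of Lemma 1

Every district of a set $S\in\mathcal S$ is intrinsic in $G[V]$. This holds for $D$. It is preserved by deletion, since a head is childless in its district and $S\ominus h$ is a union of districts of $S\setminus h$. The childless vertices of $S\cup\{R\}$ are $R$ and the heads of $S$. It follows that the intrinsic sets of $G$ are those of $G[V]$ together with the sets $S\cup\{R\}$, $S\in\mathcal S$.

Call a family $(\pi_T)$ *compatible* if each $\pi_T$ depends only on $F(T)$ and $\mathsf E_{T,h}\pi_T=\pi_{T\ominus h}$ for every head. Suppose that such a family is given on the members of $\mathcal S$ strictly contained in $S$. For nonempty $J\subseteq H(S)$, put $n_J=Q[S\setminus J]\,\pi_{S\ominus J}$. This is a function of $F(S)\setminus J$. For $h\in H(S)\setminus J$,

$$\sum_{x_h}n_J=n_{J\cup\{h\}}. \tag{8}$$

Indeed, if $h\in S\ominus J$, then it is a head of that set and does not appear in the kernels of the other districts of $S\setminus J$. Compatibility gives (8). If $h\notin S\ominus J$, then $\pi_{S\ominus J}$ does not involve $x_h$, and (4) gives (8).

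*Part 2.* We show by induction that each $\pi\in L_S$ extends to a compatible family on the members of $\mathcal S$ contained in $S$. Each $\mathsf E_{S,h}\pi$ generates such a family below $S\ominus h$. For two heads $h,h'$, the calculation in (8) shows that both families assign to $S\ominus\{h,h'\}$ the function

$$\sum_{x_h,x_{h'}}Q[S]\pi\Big/Q[S\setminus\{h,h'\}].$$

Any index common to the two families is contained in $S\ominus\{h,h'\}$, and is reached from it by D2. So the families agree wherever both are defined. By D2 they cover all indices strictly below $S$.

*Part 1.* Write $Q[S\cup\{R\}]=Q[S]\,\kappa_S(r\mid\cdot)$. Equation (4) with $h=R$ says that $\kappa_S$ sums to one. For the other childless vertices, it says that $(\kappa_S(r\mid\cdot))_S$ is compatible for each $r$. Also, $\kappa_D$ is the conditional law of $R$. Averaging preserves positivity and constants, so part 2 gives the claim. The incentive is a parent of $R$ that is never summed over, so the condition applies separately at each of its levels.

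*Part 3.* A function $\pi_S$ extends a compatible family given strictly below $S$ exactly when $n=Q[S]\pi_S$ depends only on $F(S)$ and $\sum_{x_h}n=n_{\{h\}}$ for each head. The solutions are

$$n=f_S+\sum_{\emptyset\ne J\subseteq H(S)}\frac{(-1)^{|J|+1}\,n_J}{\prod_{u\in J}d_u},\qquad f_S\in\mathcal Z_S.$$

To check this, sum over $x_h$. By (8), the terms for $J$ and $J\cup\{h\}$ cancel whenever $J$ is nonempty and omits $h$. Only $n_{\{h\}}$ remains. Any two solutions differ by a member of $\mathcal Z_S$. Building upward gives the stated coordinates.

The intervals $\{B:H(T)\subseteq B\subseteq F(T)\}$, for members $T\subseteq S$ of $\mathcal S$, partition $\mathcal A_S$. A set $B\in\mathcal A_S$ lies in the interval of $\langle B\rangle\subseteq\langle F(S)\rangle=S$. If it lies in the interval of $T$, then $T\subseteq\langle B\rangle\subseteq\langle F(T)\rangle=T$. The sum of $\prod_{u\in B}(d_u-1)$ over the interval of $T$ is $\dim\mathcal Z_T$. This proves the dimension formula.

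*Part 4.* Under a product law, $\mathsf E_{T,h}$ integrates out $x_h$. For $B\in\mathcal A_S$ and $e\in\Lambda_B$, set $\pi_T=e$ if $T\supseteq\langle B\rangle$, and $\pi_T=0$ otherwise.

Suppose $T\supseteq\langle B\rangle$. Deleting a head outside $B$ preserves both $e$ and this inclusion. Deleting a head $h\in B$ sends $e$ to zero. It also destroys the inclusion, since $h\in F(\langle B\rangle)\setminus F(T\ominus h)$. Thus the family is compatible and $\Lambda_B\subseteq L_S$. The spaces $\Lambda_B$ are mutually orthogonal, so the dimension formula gives equality. ∎

## B Proof of Lemma 2 and a Rank Lemma

Let $v\in K(S)$. Add the edge $v\to R$, and mark the resulting objects by a superscript $+$. Since $v\in F(S)$, it was not deleted on the way to $S$, and so $S\in\mathcal S^+$. We have $H^+(T)=H(T)\setminus v$ and $F^+(T)=F(T)\cup\{v\}$. The recursive definition therefore gives $L_S\subseteq L_S^+$.

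If $B\in\mathcal A_S^+$, then $B\cup\{v\}$ or $B\setminus v$ lies in $\mathcal A_S$. Since $v\in K(S)$, so does $B$. Hence

$$\mathcal A_S^+=\mathcal A_S\quad\text{and}\quad L_S^+=L_S, \tag{9}$$

where the second equality follows by dimension. The space $L_S^+$ is preserved by multiplication by functions of $x_v$, since $v$ is never summed over and belongs to every $F^+(T)$. Taking sums and products proves the first assertion.

For the converse, the functions $g$ with $gL_S(p)\subseteq L_S(p)$ form a unital algebra of real functions on a finite set. Such an algebra is spanned by the indicator functions it contains. For a fixed indicator $g$, the inclusion is an upper bound on the rank of a rational matrix, by Lemma 1. It therefore holds either at every $p$ or only on a null set. There are finitely many indicators. So it suffices to treat a function $g$ that preserves $L_S(\mu)$ at every positive product law $\mu$.

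Let $v\notin K(S)$. Choose $B\not\ni v$ so that exactly one of $B$ and $B\cup\{v\}$ is in $\mathcal A_S$. By Lemma 1(4) and orthogonality,

$$\mathbb E_\mu\Big[g\,e_v\prod_{u\in B}e_u^2\Big]=0$$

for all mean-zero functions $e_u$ and $e_v$.

Fix a configuration $x^*$ of the variables other than $v$. For $u\in B$, take $e_u=\mathbf 1\{x_u=x_u^*\}-\mu_u(x_u^*)$ and let $\mu_u(x_u^*)\to0$. After normalization, the measure $e_u^2\mu_u$ tends to the point mass at $x_u^*$. For $u\notin B\cup\{v\}$, let $\mu_u$ itself tend to that point mass. In the limit, $\mathbb E_{\mu_v}[g(\cdot,x^*)e_v]=0$ for all mean-zero $e_v$. Thus $g$ does not depend on $x_v$. ∎

Let $\Delta(s,t)=\mathbf 1\{s=t\}-1/d_Y$ when $s$ and $t$ are among the first $d_Y$ levels of their variables, and let $\Delta(s,t)=0$ otherwise. This matrix has zero row and column sums and rank $d_Y-1$. For each variable $u$, fix a nowhere zero function $\xi_u(x_u)$ that sums to zero.

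**Lemma 3.** *Assume M4. Let $E\subseteq V$ be intrinsic with $Y\in E$, and let $v\in\mathrm{mb}(E)$. For almost every $p$ and all values of the other variables, the matrix $m_E(y\mid x)$ indexed by $(x_v,y)$ has rank $d_Y$.*

*Proof.* One example suffices. Take $p(x)$ uniform and, for small $\varepsilon>0$,

$$m(y\mid x)=\frac1{d_Y}+\varepsilon\,\Delta(x_v,y)\prod_{u\in\mathrm{mb}(E)\setminus v}\xi_u(x_u).$$

Since $\mathrm{mb}(E)=F^Y(E\setminus Y)$, Lemma 1(4) for the vertex $Y$ shows that this law is nested Markov and that $m_E=m$. Each matrix in question has rank $d_Y$. ∎

## C Proof of Theorem 2

By Lemma 1, we must decide whether $\pi_i'=\pi_im/m'$ lies in $L_D(p')$. Primes will also mark the kernels and successive averages computed under $p'$.

Suppose $Y\in D$. Then $Q'[D]\pi_i'=Q[D]\pi_i$. Assume that $Q'[T]\pi'_{i,T}=Q[T]\pi_{i,T}$ at a set $T\ni Y$ in some sequence of deletions. Then $\pi'_{i,T}$ depends only on $F(T)$, so the constraint at $T$ holds automatically. Summing over a head $h$ gives

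$$\pi'_{i,T\ominus h}=\pi_{i,T\ominus h}\,\frac{Q[T\setminus h]}{Q'[T\setminus h]}=\pi_{i,T\ominus h}\,\frac{m_E}{m'_E},$$

where $E$ is the district of $Y$ in $T\setminus h$. If $Y\in T\ominus h$, this is the assumed identity at the next set. Otherwise we have reached an exit.

At an exit $(E,S)$ we have $S\subseteq X$, so $L_S(p')=L_S(p)$. We conclude that

$$P'\in\mathcal N\iff (m_E/m'_E)\,\pi_{i,S}\in L_S\ \text{ for all $i$ and all exits }(E,S). \tag{10}$$

When $Y\notin D$, (10) is immediate. Sufficiency of (6) now follows from Lemma 2.

For necessity, fix an exit and a level $y$. The vertex $Y$ is a parent of $R$ and appears in no kernel of a subset of $S$. Thus $L_S$ consists of the functions all of whose $y$-sections lie in one space $L_S^0$ of functions of $x$. Define

$$O_k=\{g(x_{\mathrm{mb}(E)}):g\,\pi_{i,S}(\cdot,y)\in L_S^0\text{ for }1\le i\le k\},$$

$$O_\infty=\{g(x_{\mathrm{mb}(E)}):gL_S^0\subseteq L_S^0\}.$$

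Given $p$, the propensities vary independently over an open subset of $L_D$. By Lemma 1(3), the map $\pi\mapsto\pi_S(\cdot,y)$ is onto $L_S^0$.

If $O_k\ne O_\infty$, choose $g\in O_k\setminus O_\infty$. The choices of $\pi_{k+1}$ that keep $g$ in $O_{k+1}$ lie in a proper subspace of $L_D$. Hence, almost everywhere, the dimension of $O_k$ falls at each step until $O_\infty$ is reached. Since $\dim O_0\le n_Y$ and $O_\infty$ contains the constants, $O_{d_I}=O_\infty$.

By (10), each $y$-section of $m_E/m'_E$ therefore preserves $L_S^0$. So $m_E/m'_E$ preserves $L_S$, and Lemma 2 gives (6). None of the exceptional sets depends on $p'$. ∎

## D Graphical Lemmas

Call $u$ *tied* if $\{u\}\in\mathcal A$, and write $\langle u\rangle$ for $\langle\{u\}\rangle$. Each member of $K_0=F(\langle\emptyset\rangle)$ has a child in $\langle\emptyset\rangle\cup\{R\}$, so it is not a head of any attached set containing $\langle\emptyset\rangle$. Hence $\langle B\cup K_0\rangle=\langle B\rangle$. If $u\notin\langle u\rangle$, then $\langle u\rangle=\langle\emptyset\rangle$. Therefore

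$$u\text{ is tied}\ \Longrightarrow\ u\in K_0\ \text{ or }\ u\in\langle u\rangle. \tag{11}$$

The next lemma reduces membership in $K(S)$ to sets of size at most two. Hu and Evans (2020) give an analogous reduction for ordinary Markov equivalence.

**Lemma 4.** *For $S\in\mathcal S$, we have $v\notin K(S)$ if and only if either $\{v\}\notin\mathcal A_S$, or $\{v,w\}\in\mathcal A_S$ for some $w$ that is not tied.*

*Proof.* Either condition clearly implies $v\notin K(S)$. Suppose that neither holds. By closure under union, adding $v$ preserves $\mathcal A_S$. It remains to take $B\in\mathcal A_S$ containing $v$ and show that $B'=B\setminus v$ is in $\mathcal A$.

Let $T=\langle v\rangle$, so that $T\subseteq\langle B\rangle\subseteq S$. Every $u\in F(T)$ satisfies $\{v,u\}\in\mathcal A_S$, and is therefore tied. The same holds for every $u\in S$ with a bidirected edge to $T\cup\{R\}$, since $T\cup\{u\}$ is then attached with heads in $\{v,u\}$. Put

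$$N=\langle B\rangle\setminus T,\qquad \widetilde N=N\cup\langle\emptyset\rangle\cup\bigcup_{u\in N}\langle u\rangle.$$

The set $\widetilde N$ is attached. Each district of $N$ contains a vertex $u$ with a bidirected edge to $T\cup\{R\}$, and this vertex is tied. If $u\in K_0$, then $T\cup\{u\}$ has heads in $\{v\}$, contradicting the maximality of $T$. So $u\in\langle u\rangle$ by (11), which connects that district to $R$ within $\widetilde N$.

The heads of $\widetilde N$ lie in $B'$. By construction, any head $z$ lies in $N\setminus K_0$. We have $z\neq v$, since $v\in K_0\cup T$ by (11). Suppose $z\notin B$. Then $z$ has a child in $\langle B\rangle\cup\{R\}$, and that child must lie in $T$. So $z$ is tied and $z\in\langle z\rangle$. But then $T\cup\langle z\rangle$ has heads in $\{v\}$, which forces $z\in T$, a contradiction.

Thus $N\subseteq\langle B'\rangle$, and

$$B'\subseteq F(\langle B\rangle)\subseteq F(\langle B'\rangle)\cup F(T).$$

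Any $u\in B'\cap F(T)$ is tied, so $u\in F(\langle u\rangle)\subseteq F(\langle B'\rangle)$. Hence $B'\in\mathcal A$. ∎

**Lemma 5.** *The following are equivalent.*

1. *$E_0$ has a shadow triple.*
2. *Some exit $(E,S)$ has $E\supseteq E_0$ and $\mathrm{mb}(E)\not\subseteq K(S)$.*
3. *$E_0$ has a shadow triple of the form $(E^\circ,v,w)$ or $(E^\circ\cup\{c\},c,c)$.*

*Proof.* *(1) implies (2).* Given a triple $(E,v,w)$, delete heads outside $E\cup\{w\}$, starting from $D$. By S1 and D1, we reach an exit $(E',S)$. The connected set $E$ stays with $Y$, so $E\subseteq E'$.

The vertex $v$ is in $E$ or has a child there, so it has not been deleted. Thus $\langle\{v,w\}\rangle\subseteq S$ by D1. Conditions S2 and S3 now give one of the alternatives in Lemma 4, so $v\in\mathrm{mb}(E')\setminus K(S)$.

*(2) implies (1).* Choose $v\in\mathrm{mb}(E)\setminus K(S)$. No member of $E\cup\mathrm{mb}(E)\cup F(S)$ is deleted on the way to this exit. By D1, $\langle B\rangle\subseteq S$ for every subset $B$ of that union.

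In particular, $\{v\}\in\mathcal A$ implies $\{v\}\in\mathcal A_S$. Lemma 4 therefore provides $w\in\{v\}\cup F(S)$ satisfying S2 and S3. This vertex is in $X$, because $Y$ is tied. Since $\langle E\cup\{w\}\rangle\subseteq S$ and $Y\notin S$, condition S1 holds.

*(1) implies (3).* Let $(E,v,w)$ be a triple. If $E\subseteq E^\circ$, then $(E^\circ,v,w)$ is a triple, because

$$\langle E^\circ\cup\{w\}\rangle=\langle E_0\cup\{w\}\rangle\subseteq\langle E\cup\{w\}\rangle.$$

Otherwise some $c\in E\setminus E^\circ$ has a bidirected edge to $E^\circ$. Necessarily $c\notin K_0$. If $c$ were tied, then $\langle c\rangle\cup E$ would be attached by (11), with heads in $E$. This would give $Y\in\langle E\rangle$, contrary to S1. So $c$ is not tied. Also, $\langle E^\circ\cup\{c\}\rangle=\langle E_0\cup\{c\}\rangle\subseteq\langle E\rangle$ omits $Y$. Hence $(E^\circ\cup\{c\},c,c)$ is a triple.

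That (3) implies (1) is immediate. ∎

## E Proofs of Theorem 1 and Corollary 1

*Part 1.* Take an exit as in Lemma 5(2), and let $v\in\mathrm{mb}(E)\setminus K(S)$. Let $P$ be outside the null sets of Theorem 2 and Lemma 3. If $P'\in\mathcal M$ has the same observed law, then $g=m'_E/m_E$ does not depend on $x_v$. Both kernels sum to one, so

$$\sum_ym_E(y\mid x)\,\big(g(x,y)-1\big)=0\quad\text{for all }x.$$

Varying $x_v$ and applying Lemma 3 gives $g=1$. Thus $m_E$ is identified, and so is its reduction $m_{E_0}$. Everything else in (5) is a function of $p(x)$.

*Part 2.* By Lemma 5, every exit with $E\supseteq E_0$ has $\mathrm{mb}(E)\cup\{Y\}\subseteq K(S)$.

Let $f$ be a function of $E_0\cup\mathrm{pa}(E_0)$ that sums to zero over every vertex of $E_0$ with no child in $E_0$. These vertices include $Y$. Using Lemma 1(3) for the vertex $Y$, add $\varepsilon f(\cdot,y)$ to the coordinate of $m(y\mid\cdot)$ indexed by $E_0\setminus Y$. For small $\varepsilon$, this gives a nested Markov target law with the same $p(x)$, with $m'>q_i$, and with

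$$Q'[E_0]=Q[E_0]+\varepsilon f.$$

At exits with $E\not\supseteq E_0$, we have $m'_E=m_E$. At the other exits, the ratio depends only on $\mathrm{mb}(E)\cup\{Y\}\subseteq K(S)$. Theorem 2 gives $P'\in\mathcal N$ with the same observed law. By (F), for almost every $P\in\mathcal M$, we have $P'\in\mathcal M$ for all sufficiently small $\varepsilon$.

By (5), the mean under $\mathrm{do}(a)$ changes by $\varepsilon$ times

$$\delta(a)=\sum_{x_{V^*}}y\,f\prod_{T\ne E_0}Q[T], \tag{12}$$

where the product runs over the other districts of $V^*$. This is rational in $p(x)$. It suffices to find one $f$ and one nested Markov $p(x)$ at which it is nonzero.

Let each $u\in V^*\setminus Y$ choose one child in $V^*$. Let $\chi_u$ equal $1$ at one level of $u$, $-1$ at another, and $0$ elsewhere. Define

$$e_u=\chi_u\prod_{u'\text{ that chose }u}\chi_{u'},\qquad f=\prod_{u\in E_0}e_u.$$

A vertex of $E_0$ with no child in $E_0$ appears exactly once in $f$, so the required sums vanish. Give each $u\in V^*\setminus E_0$ the conditional law $(1+e_u/2)/d_u$ given its parents. Give all other variables in $X$ uniform conditional laws. The resulting law is Markov for the directed part of $G[X]$, and its kernels are products of these conditionals.

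Expand the product in (12). Each term is a positive constant, times the common factor $\sum_yy\chi_Y(y)\ne0$, times a product of sums $\sum_{x_u}\chi_u^k$ with $k\in\{0,1,2\}$. These last sums are nonnegative. In the term that uses every $e_u$, all their exponents are 2, so they are positive. Hence $\delta(a)\ne0$.

For the ACE, also let $A$ choose a child in $V^*$, and take $\chi_A(a)=1$ and $\chi_A(a')=-1$. Then $\delta(a)-\delta(a')$ is twice the sum of the terms containing $\chi_A$. These include the term that uses every $e_u$, so the difference is nonzero.

*Part 3.* This follows from Lemma 5(3) and the count in Section 6. ∎

For Corollary 1, repeat parts 1 and 2 with $E_0=D_Y$. Here $m_{E_0}=m$, and every nonzero $f$ changes the target law.

If $Y\in D$, then $D_Y$ contains a bidirected neighbor of $R$. The set $E$ of an exit never does, so no exit has $E\supseteq D_Y$. If $Y\notin D$, the only exit is $(D_Y,D)$. Thus Lemma 5(2) is exactly the graphical condition of the corollary. ∎

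## F Proof of Theorem 4

Write $K=K(D)\setminus\{Y\}$ and $L=L_D^0$. We first handle a boundary case.

**Lemma 6.** *Assume M4 and $Y\notin D$. Let $v\in X\setminus K$ have $d_v=d_Y$. For almost every $p(x)$, any function $f(x_K,x_v)$ in $L$ is constant in $x_v$.*

*Proof.* By (9), we may add edges from all of $K$ to $R$. Then no member of $K$ is ever a head. If $v$ is not tied, reduction to $\langle v\rangle$ leaves $f$ unchanged. Since $v\notin F(\langle v\rangle)$, we are done.

Otherwise, Lemma 4 gives a vertex $w$ that is not tied, with $\{v,w\}\in\mathcal A$. Reduction to $T_0=\langle\{v,w\}\rangle$ leaves $f$ unchanged. Continue by deleting heads other than $w$, setting $T_j=T_{j-1}\ominus h_j$, until $\langle w\rangle$ is reached. Necessarily $h_1=v$. The final reduction of a member of $L$ cannot depend on $x_w$.

This requirement is a linear condition on $f$ with rational coefficients, and every function of $x_K$ satisfies it. It suffices to exhibit one law at which no other $f(x_K,x_v)$ does.

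The blocks $B_j=T_{j-1}\setminus T_j$ are disjoint and connected, and $h_j\in B_j$. For $j>1$, the vertex $h_j$ was not a head of $T_0$, so it has a child in an earlier block. Since $w\in F(T_0)\setminus F(\langle w\rangle)$, it lies in a block or has a child in one.

We can therefore choose $u_0=w$ and deleted heads $u_1,\dots,u_r=v$, in successively earlier blocks, with the following property. The block of $u_k$ contains a bidirected path $P_k$ from $u_k$ to a child of $u_{k-1}$. The one exception is that, if $w$ lies in a block, we start in that block and let $P_1$ end at $w$ itself. For small $\varepsilon>0$ and $T\subseteq X$, set

$$e_k=\Delta(x_{u_{k-1}},x_{u_k})\prod_{c\in P_k\setminus\{u_{k-1},u_k\}}\xi_c,\qquad Q[T]=\prod_{u\in T}d_u^{-1}\prod_{k:P_k\subseteq T}(1+\varepsilon e_k).$$

Each $Q[T]$ depends only on $T\cup\mathrm{pa}(T)$ and factors over districts. These functions also satisfy (4): a childless vertex of $T$ occurs in at most one included $e_k$, lies on that $P_k$, and sums that term to zero. So $Q[X]$ is a nested Markov law.

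At this law, deleting $u_k$ averages with weight $(1+\varepsilon e_k)/d_{u_k}$. Every other deletion averages uniformly. Since $\Delta^2=\Delta$, the final reduction of $f$ is

$$\frac1{d_v}\sum_{x_v}f(x_K,x_v)+\gamma\sum_{x_v}\Delta(x_w,x_v)f(x_K,x_v),$$

where $\gamma$ is nowhere zero and does not involve $x_w$. As $w\notin K$, this is constant in $x_w$ only if $f$ is constant in $x_v$. ∎

We now prove the theorem. There are finitely many latent projections, so we may fix $G$ and $G'$. Write $m_y=m(y\mid\cdot)$, and use primes for objects of $G'$.

Outside null sets, the functions $\pi_i(\cdot,y)$ span $L$ and the functions $\pi'_i(\cdot,y)$ span $L'$. Equality of the observed laws gives

$$m_yL=m'_yL'\quad\text{for all }y.$$

So the same multipliers preserve $L$ and $L'$. By Lemma 2, $K=K'$.

Suppose that $G$ satisfies the criterion, so that $C=\mathrm{mb}(D_Y)\setminus K$ is nonempty. There is a positive function $\rho$ with $L'=\rho L$. Both spaces depend only on $p(x)$, so we may choose $\rho$ using $p(x)$ alone. The function $g_y=\rho m'_y/m_y$ preserves $L$, and therefore depends only on $x_K$. Summing $\rho m_y'=g_ym_y$ over $y$ gives

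$$\rho=\sum_yg_y(x_K)\,m_y. \tag{13}$$

We claim that, almost everywhere, $\rho$ is constant on each slice $\Phi$ obtained by fixing $x_K$.

*Case 1: $C=\{v\}$ and $d_v=d_Y$.* By (13), $\rho$ is a function of $(x_K,x_v)$. Since $1\in L'$, we have $1/\rho\in L$. Lemma 6 proves the claim.

*Case 2: all other $C$.* Given $p(x)$, all but one of the $m_y$ vary over an open subset of a product of copies of $L^Y_{D_Y\setminus Y}$. At the uniform law, the restriction of this space to $\Phi$ is the sum of the $\Lambda_{B\setminus K}$ over $B\in\mathcal A^Y$.

The sets $B\setminus K$ include $\emptyset$ and $C$. If $|C|\ge2$, they also include a set containing exactly one of two chosen members of $C$, by the screening argument in the proof of Theorem 3 applied to $Y$. If $C=\{v\}$, then $d_v>d_Y$. In both situations the restricted space has dimension greater than $d_Y$ at the uniform law, and hence almost everywhere.

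In such a space, a fixed nonconstant function belongs to the span of $1$ and $d_Y-1$ freely varying functions only on a null set. The function $\rho$ is fixed given $p(x)$, and (13) places its restriction in that span. The exceptional set is semialgebraic, so Fubini's theorem proves the claim.

Equation (13) now reads $\sum_y(g_y-\rho)m_y=0$, with coefficients depending only on $x_K$. Lemma 3, applied to a vertex of $C$, gives $g_y=\rho$. Therefore $m'=m$ and $P'=P$.

The same lemma shows that $m'=m$ depends on a variable of $X$ outside $K'=K$. So $G'$ also satisfies the criterion. Exchanging the roles of the two graphs completes the proof. ∎
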